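\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nbar}{\overline{n}}
\newcommand{\mbar}{\overline{m}}
\newcommand{\Cop}{\mathrm{Cop}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\psc}{\psi^{\mathrm{sc}}}
\newcommand{\pst}{\psi^{\mathrm{st}}}

\begin{document}

\title{The range and structure of multivariate measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taylor's axioms for a multivariate measure of concordance $\{\kappa_n\}_{n\ge 2}$, unlike Scarsini's bivariate axioms, state no lower bound. We ask whether the bound $-1$ follows from them and obtain these results: (1) If the axioms hold in all dimensions, then $-1\le\kappa_n\le 1$, and $\kappa_n(C)=-1$ exactly when every bivariate marginal of $C$ has concordance $-1$. (2) For each $N\ge4$, the axioms in dimensions up to $N$ allow $\kappa_4$ to fall below $-1$. (3) After a rescaling in each dimension, every measure of concordance is uniquely the sum of a ``score'' part, built from moments of positive measures, and a ``star'' part, given by an explicit formula in the bivariate marginals. (4) For a dense $G_\delta$ set of bivariate measures, which contains $\sin(\pi\tau/2)$ with $\tau$ Kendall's tau, every extension to all dimensions depends on the bivariate marginals alone.
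\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Scarsini \cite{Scarsini84} required a bivariate measure of concordance to take its values in $[-1,1]$. The multivariate axioms of Taylor \cite{Taylor07} contain no such condition. The upper bound is immediate, since there is a greatest copula and it is assigned the value $1$. The lower bound follows in dimension two by changing the sign of a variable. In dimension three it follows from the first \'{U}beda identity of \cite{Taylor08}, which makes $\kappa_3$ an average of three values of $\kappa_2$. From dimension four on, the sign-change argument gives only $\kappa_n\ge 1-2^{n-1}$.

How discordant, then, can a random vector be? Can a measure of concordance report more discordance than it could ever report concordance?

We have not seen this question raised. The nearest ones ask for the minimum of a given measure \cite{Taylor08} and of a measure of given polynomial degree \cite{Taylor16}. The minimizers of Kendall's tau are described in \cite{FMS18}, minimizers are related to minimal copulas in \cite{AhnFuchs20}, and the standard examples are followed as the dimension grows in \cite{GKO21}. A bound for all measures calls for some knowledge of what an arbitrary measure looks like. The published structure theorems known to us are bivariate and assume degree one \cite{EdwardsTaylor09} or at most two \cite{KoikeTsunekawa26}. Here we assume nothing beyond the axioms.

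Section 2 recasts a measure of concordance as a linear functional on polynomials and introduces two classes of such functionals, score forms and star forms. Section 3 shows that the vanishing of a single number characterizes star forms; this is the main part of the work. Section 4 draws the conclusions:
\begin{itemize}
\item The form of every measure of concordance is uniquely a score form plus a star form. Score forms include those of Spearman's rho and Kendall's tau. They are defined by a positivity property, and we do not parametrize them. Star forms are given explicitly.

\item Every measure of concordance takes its values in $[-1,1]$. The value $-1$ occurs precisely when all pairs of coordinates have concordance $-1$, and some measures attain it in every dimension.

\item The axioms in finitely many dimensions never suffice for this bound, even for $\kappa_4$.

\item It is shown in \cite{Taylor08} that every bivariate measure extends to all dimensions, and it is noted there that extensions need not be unique. For a bivariate measure that is flat at the comonotone copula, in a sense that holds generically, all extensions come from star forms. None of them can detect dependence in a pairwise independent vector.
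\end{itemize}

\section{Measures of concordance as linear functionals}

\subsection{Conventions and axioms}

The letters $X,Y,Z$ denote continuous random variables or vectors of them, while $R,V$ denote random variables with finitely many values, each of positive probability. Probability spaces are enlarged whenever necessary. For $S\subseteq\nbar=\{1,\dots,n\}$ we put $X_S=(X_i)_{i\in S}$. If $X$ has copula $C$, then $C^{ij}$ is the copula of $(X_i,X_j)$. (Our indices name the variables that are kept; those of \cite{Taylor08} name the ones removed.)

The set $\Cop(n)$ of $n$-copulas is compact in the uniform norm. We write $M$, $\Pi$, $W$ for the comonotone, independence, and bivariate countermonotone copulas, $C^t$ for the transpose of a 2-copula, and
\[
M_a=aM+(1-a)\Pi\in\Cop(2),\qquad 0\le a\le1.
\]
The copulas $\sigma_i^*C$ and $\sigma^*C$ result from changing the sign of the $i$th variable and of all variables. The concordance order $A\prec B$ means $A\le B$ and $\sigma^*A\le\sigma^*B$; for 2-copulas it is just $A\le B$. We apply it to vectors through their copulas. It is preserved when we pass to subvectors, repeat coordinates, or append an independent vector.

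A \emph{measure of concordance} \cite{Taylor07} consists of maps $\kappa_n:\Cop(n)\to\R$ and numbers $r_n$, for $n\ge2$, with the following properties. We write $\kappa(X)$ for the value at the copula of $X$.
\begin{enumerate}
\item[\bf A1.] $\kappa_n(M)=1$ and $\kappa_n(\Pi)=0$.
\item[\bf A2.] $\kappa_n$ is nondecreasing for $\prec$.
\item[\bf A3.] $\kappa_n$ is continuous.
\item[\bf A4.] $\kappa(X_1,\dots,X_n)$ is symmetric in its arguments.
\item[\bf A5.] $\kappa(-X)=\kappa(X)$.
\item[\bf A6.] $\sum_{\epsilon\in\{\pm1\}^n}\kappa(\epsilon X)=0$, where $\epsilon X=(\epsilon_1X_1,\dots,\epsilon_nX_n)$.
\item[\bf A7.] $\kappa(Y,X_1,\dots,X_n)+\kappa(-Y,X_1,\dots,X_n)=r_n\,\kappa(X_1,\dots,X_n)$.
\end{enumerate}
A \emph{bivariate} measure of concordance is a single map $\kappa_2$ satisfying A1--A6.

\subsection{Forms}

By a \emph{form} we mean a real function $\psi$ of finite tuples of continuous random variables such that:
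\begin{enumerate}
\item[\bf F1.] $\psi(X_1,\dots,X_n)$ is symmetric, is a continuous function $\psi_n(C)$ of the copula, and is zero when $n=0$ or $n$ is odd.
\item[\bf F2.] $\psi$ changes sign when any one variable does.
\item[\bf F3.] $K(X)=\sum_{S\subseteq\nbar}\psi(X_S)$ is nondecreasing for $\prec$.
\end{enumerate}
We also write $K_n(C)$ for $K(X)$. By F2, $\psi$ vanishes when one variable is independent of the rest. Since $K_2=\psi_2$, the function $\psi_2$ is nondecreasing and $|\psi_2|\le\psi_2(M)$.

The next proposition is a Walsh expansion in the signs. It repackages the reflection-reduction formula and the \'{U}beda identities of \cite{Taylor08}. For Kendall's tau, compare the concordance signatures of \cite{MNS22}.

\begin{proposition}\label{forms}
Let $\kappa$ be a measure of concordance. Then $r_n>0$ for all $n$, and if $b_2=1$ and $b_{n+1}=2b_n/r_n$, there is a unique form with $K_n=b_n\kappa_n$. Conversely, if $\psi$ is a form with $\psi_2(M)=1$, then $\kappa_n=K_n/K_n(M)$ is a measure of concordance whose form is $\psi$.
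\end{proposition}

\begin{proof}
Let $X,Y,Y'$ be independent. The vectors in this paragraph have length $n+1$. By A7, A2, and A1 we have $r_n=2\kappa(Y,X,\dots,X)\ge0$. Suppose $r_n=0$. Then $\kappa_{n+1}$ changes sign with each variable, so
\begin{align*}
1&=\kappa(-X,-X,X,\dots,X)\le\kappa(Y,Y,X,\dots,X)\\
&=\kappa(Y,-Y,-X,X,\dots,X)\le\kappa(Y,Y',-X,X,\dots,X)=0,
\end{align*}
a contradiction.

Put $K_n=b_n\kappa_n$ and $K_0=K_1=0$. Averaging $K$ over the sign of one variable deletes that variable; this is A7, or A5 and A6 when $n=2$. Define
\[
\psi(X)=2^{-n}\sum_\epsilon\epsilon_1\cdots\epsilon_nK(\epsilon X).
\]
The coefficient of $\prod_{i\in S}\epsilon_i$ in the function $\epsilon\mapsto K(\epsilon X)$ is then $\psi(X_S)$, and A5 makes it zero for odd $|S|$. This gives F1--F3. Uniqueness is that of Walsh coefficients.

Conversely, $K_n(M)\ge K(X,X,Y_3,\dots,Y_n)=1$ for independent $X,Y_3,\dots,Y_n$. The axioms now follow from F1--F3, with $r_n=2K_n(M)/K_{n+1}(M)$.
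\end{proof}

\subsection{The functional $L$}

Attach a commuting indeterminate $t_X$ to each continuous random variable $X$. Given a form, define a linear functional on polynomials by
\[
L(t_{X_1}\cdots t_{X_n})=\psi(X_1,\dots,X_n).
\]
Then $K(X)=L\big(\prod_i(1+t_{X_i})\big)$, and inside $L$ we may replace $t_{-X}$ by $-t_X$.

For a polynomial $\Delta$ and a vector $Z=(Z_1,\dots,Z_k)$, we say that $L(\Delta\,\cdot)$ \emph{is a measure in $Z$} if $p\mapsto L(\Delta\,p(t_{Z_1},\dots,t_{Z_k}))$ is integration against a finite positive measure on $[-1,1]^k$. Such measures are determined by their moments, so they are consistent as $Z$ is lengthened.

Two kinds of $\Delta$ will recur. Suppose that, conditionally on each value of $R$, the pairs $(X_1,X_2)$ and $(X_1',X_2')$ have the same one-dimensional marginals and $(X_1,X_2)\prec(X_1',X_2')$. We then call $t_{X_1'}t_{X_2'}-t_{X_1}t_{X_2}$ an \emph{increment over $R$}. We call $Y,Y'$ \emph{twins over $R$} if they are conditionally independent and identically distributed given $R$.

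\begin{lemma}\label{positive}
For every form, $L(\Delta\,\cdot)$ is a measure in $Z$ in each of these cases:
\begin{enumerate}[\upshape(1)]
\item $\Delta$ is an increment over $R$, and $Z$ is conditionally independent of $(X_1,X_2,X_1',X_2')$ given $R$.
\item $\Delta=(t_Y-t_{Y'})^2$ for twins over $R$, and $Z$ is conditionally independent of $(Y,Y')$ given $R$.
\item $\Delta=t_Y^2$, and $Z$ is independent of $Y$.
\item $\Delta=\prod_i(1+t_{X_i'})-\prod_i(1+t_{X_i})$ with $X\prec X'$, and $Z$ is independent of $(X,X')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hausdorff's theorem in several variables \cite{HS33}, a linear functional is a positive measure on $[-1,1]^k$ if it is nonnegative on every product
\[
p=\prod_j(1+t_{Z_j})^{a_j}(1-t_{Z_j})^{a_j'},\qquad a_j,a_j'\ge0.
\]
Let $\tilde Z$ list $Z_j$ exactly $a_j$ times and $-Z_j$ exactly $a_j'$ times.

(1) Conditioning on $R$ shows that $(X_1,X_2,\tilde Z)\prec(X_1',X_2',\tilde Z)$ and that $(X_i,\tilde Z)$ and $(X_i',\tilde Z)$ have the same law. Hence
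\[
L(\Delta p)=K(X_1',X_2',\tilde Z)-K(X_1,X_2,\tilde Z)\ge0.
\]

(2) By symmetry $L(\Delta p)=2L((t_Y^2-t_Yt_{Y'})p)$, and $t_Y^2-t_Yt_{Y'}$ is an increment.

(3) Use (2) with constant $R$, noting that $L(t_Yt_{Y'}p)=0$.

(4) Here $L(\Delta p)=K(X',\tilde Z)-K(X,\tilde Z)\ge0$.
\end{proof}

We shall combine this lemma with a familiar inequality. If $G_1,G_2,\dots$ are bounded and exchangeable under a measure of finite mass $c$, then
\begin{equation}\label{exch}
\Big(\int G_1\Big)^2\le c\int G_1G_2 .
\end{equation}
To see it, apply the Cauchy--Schwarz inequality to $(G_1+\dots+G_N)/N$ and let $N\to\infty$. Only finite-dimensional distributions are involved.

\subsection{Score forms and star forms}

We call $\psi$ a \emph{score form} if for each $X=(X_1,\dots,X_n)$ there is a positive measure $\nu_X$ on $[-1,1]^n\setminus\{0\}$, with $\int|t|^2\,d\nu_X<\infty$, such that
\[
L(p(t_{X_1},\dots,t_{X_n}))=\int p\,d\nu_X
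\]
for all monomials $p$ of degree at least two. The moments determine $|t|^2\nu_X$, so the $\nu_X$ are unique and consistent away from the origin. They play the part of the L\'{e}vy measure in a L\'{e}vy--Khintchine formula.

\begin{example}
The versions of Spearman's rho and Kendall's tau used in \cite{Taylor08} have score forms. For rho, rescale each $X_i$ to be uniform on $[-1,1]$ and take three times the law of $\pm X$, with one fair random sign. For tau, take the law of $(\operatorname{sgn}(X_i-X_i'))_{i}$, where $X'$ is an independent copy of $X$.
\end{example}

For the second class, take a finite measure space with measure $\mu$, a measurable function $T$ with values in $[0,1]$, and for each $C\in\Cop(2)$ a measurable function $\phi(C)$ with values in $[-1,1]$. Assume the following.
\begin{enumerate}
\item[\bf P1.] Each of the relations $\phi(M)=1$, $\phi(\sigma_2^*C)=-\phi(C)$, and $\phi(A)\le\phi(B)$ for $A\le B$ holds almost everywhere.
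\item[\bf P2.] $C\mapsto\phi(C)$ is continuous into $L^1(\mu)$.
\item[\bf P3.] The families $(T,\{\phi(C)\}_C)$ and $(T,\{\phi(\sigma^*C)\}_C)$ have the same finite-dimensional distributions.
\end{enumerate}
One may think of $\phi$ as a random bivariate measure of concordance that need not be symmetric. Note that $\phi(\Pi)=0$. The associated \emph{star form} is
\begin{equation}\label{star}
\psi_n(C)=\sum_{i=1}^n\int T^{n-2}\prod_{j\ne i}\phi(C^{ij})\,d\mu,\qquad n=2,4,6,\dots,
\end{equation}
where $0^0=1$. The $i$th term, the \emph{star at $i$}, uses only pairs that contain $i$.

This is indeed a form. F1 follows from P2. A change in the sign of $X_l$ reverses the stars at $i\ne l$ by P1. It reverses the star at $l$ by P1 and P3, because $\sigma_1^*=\sigma_2^*\sigma^*$ and $n-1$ is odd. Finally,
\[
K_n(C)=\sum_{i=1}^n\int\frac{\prod_{j\ne i}(1+T\phi(C^{ij}))-\prod_{j\ne i}(1-T\phi(C^{ij}))}{2T}\,d\mu ,
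\]
the integrand being $\sum_{j\ne i}\phi(C^{ij})$ where $T=0$. It is nondecreasing in each $\phi(C^{ij})$, which gives F3.

\begin{example}
Let $\mu$ be a point mass of size $1/2$ and $\phi=\kappa_2$ a bivariate measure of concordance. With $T=0$ we get the average over pairs, which is the extension in Theorem 3 of \cite{Taylor08}. With $T=1$ we get
\[
\kappa_n(C)=\frac1n\sum_{i=1}^n\bigg[\prod_{j\ne i}\frac{1+\kappa_2(C^{ij})}{2}-\prod_{j\ne i}\frac{1-\kappa_2(C^{ij})}{2}\bigg].
\]
\end{example}

\section{A characterization of star forms}

Throughout this section $\psi$ is a form such that
\begin{equation}\label{thin}
\psi(X,X,Y,Y)=0\qquad\text{for independent $X$ and $Y$.}
\end{equation}
Every star form has this property, since each star contains a factor $\phi(\Pi)$. We shall prove the converse.

\subsection{Twins}

\begin{proposition}\label{twins}
Let $(Y,Y')$ and $(Z,Z')$ be pairs of twins over $R$, conditionally independent given $R$. Then
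\[
L\big((t_Y-t_{Y'})^2(t_Z-t_{Z'})^2\big)=0.
\]
\end{proposition}

Step 3 below adapts Simon's proof \cite{Simon73} that an ergodic, positivity preserving, self-adjoint semigroup is positivity improving.

\begin{proof}
Consider any list $V_0,V_1,\dots$ of variables distributed as $R$. To each entry $V_j$ attach four variables $Y_j,Y_j',Z_j,Z_j'$, generated from $V_j$ as $Y,Y',Z,Z'$ are from $R$, and conditionally independent given the list. Put
\[
D(V_j)=\tfrac18\big[(t_{Y_j}-t_{Y_j'})^2+(t_{Z_j}-t_{Z_j'})^2\big].
\]
This polynomial lies between $0$ and $1$ on the cube. By Lemma \ref{positive}(2), $L(D(V_j)\,\cdot)$ is a measure in the variables attached to the other entries. Its mass $L(D(V_j))$ does not depend on the list. If the mass is zero there is nothing to prove, so we rescale $\psi$ to make it $1$. We write $E$ for integration against $L(D(V_0)\,\cdot)$.

Say that two entries are \emph{$a$-coupled} if they are drawn equal with probability $a$ and independently otherwise. Define
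\begin{align*}
g(a)&=L(D(V_1)D(V_2))&&\text{for $a$-coupled $V_1,V_2$,}\\
h(P)&=L(D(V_0)D(V_1)D(V_2))&&\text{for $(V_0,V_1,V_2)$ with law $P$.}
\end{align*}
Both functions are continuous by F1. The measure $L(D(V_1)\,\cdot)$ shows that
\begin{equation}\label{hg}
0\le h(P)\le L(D(V_1)D(V_2)).
\end{equation}
The number $64g(1)$ is a sum of four nonnegative terms, one of which is the quantity in the proposition. So we must show that $g(1)=0$.

\medskip
\textbf{Step 1.} We show that $g(0)=0$. If $V_1,V_2$ are independent, then Lemma \ref{positive}(2) and (3) and the inequality $(u-v)^2\le2u^2+2v^2$ give
\[
0\le L\big((t_{Y_1}-t_{Y_1'})^2(t_{Z_2}-t_{Z_2'})^2\big)\le4L\big((t_{Y_1}-t_{Y_1'})^2t_{Z_2}^2\big)\le16L(t_{Y_1}^2t_{Z_2}^2)=0.
\]
The other three terms are treated alike.

\medskip
\textbf{Step 2.} Let $V_1,V_2,\dots$ be conditionally independent given $V_0$, each $a$-coupled with it, and let $P^*$ be the law of $(V_0,V_1,V_2)$. Then $V_1,V_2$ are $a^2$-coupled, and the $D(V_j)$, $j\ge1$, are exchangeable under $E$. By \eqref{exch} and \eqref{hg},
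\begin{equation}\label{square}
g(a)^2\le h(P^*)\le g(a^2).
\end{equation}

\medskip
\textbf{Step 3.} We show that $h(P^*)=0$ when $0<a<1/2$. Start from independent $V_0,V_1,V_2$. With probability $a$ reset $V_1$ to $V_0$, with probability $a$ reset $V_2$ to $V_0$ instead, and otherwise do nothing. Call the resulting law $P$. Under it $V_1$ and $V_2$ are independent, so $h(P)=0$ by \eqref{hg} and Step 1.

The law $P$ has full support, and it has the same $(V_0,V_1)$- and $(V_0,V_2)$-marginals as $P^*$. Hence there are a number $s_0>0$ and a probability law $P_0$ with those same marginals such that $P=P_{s_0}$, where
\[
P_s=e^{-s}P_0+(1-e^{-s})P^*.
\]
Put $w(s)=h(P_s)$. We claim that $w$ vanishes on $(0,s_0)$ and is analytic on $(0,\infty)$.

Take infinitely many half-lines joined at a common endpoint, with the path metric. Given $V_0$, draw a pair at that endpoint from $P_0(\cdot\mid V_0)$. Along each half-line, independently, redraw the pair from the same law at the points of a Poisson process of rate one. Let $(V_1(x),V_2(x))$ be the pair at $x$, and let $U_i(x)=D(V_i(x))$. If $x$ and $y$ are at distance $s>0$, then $(V_0,V_1(x),V_2(y))$ has law $P_s$. Thus $E\,U_1(x)U_2(y)=w(s)$.

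For $0<s<s_0$, let $x_j$ and $y_j$ lie on the $j$th half-line at distances $(s_0-s)/2$ and $(s_0+s)/2$ from the endpoint. The variables $G_j=U_1(x_j)U_2(y_j)$ are exchangeable, so
\[
w(s)^2\le E\,G_1G_2\le E\,U_1(x_1)U_2(y_2)=w(s_0)=0.
\]

Next let $U_\pm=U_1\pm U_2$, and put $k_\pm(s)=E\,U_\pm(x)U_\pm(y)$ for $x,y$ at distance $s>0$. These are combinations of values of $h$ at laws that are affine in $e^{-s}$, so they extend to bounded continuous functions on $[0,\infty)$. Given finitely many $s_i>0$ and $c_i\in\R$, let $x_{ji}$ lie on the $j$th half-line at distance $s_i$ from the endpoint. Applying \eqref{exch} to $G_j=\sum_ic_iU_\pm(x_{ji})$ gives
\[
\sum_{i,l}c_ic_l\,k_\pm(s_i+s_l)\ge0 .
\]
A bounded continuous function on $[0,\infty)$ with this property is the Laplace transform of a finite positive measure \cite[Section 4.4]{BCR84}. Hence $w=(k_+-k_-)/4$ is analytic on $(0,\infty)$.

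The claim is proved, so $w$ vanishes identically. Letting $s\to\infty$ gives $h(P^*)=0$.

\medskip
\textbf{Step 4.} By Step 3 and \eqref{square}, $g=0$ on $[0,1/2)$. Also by \eqref{square}, $g(a^2)=0$ implies $g(a)=0$. Thus $g=0$ on $[0,1)$, and $g(1)=0$ by continuity.
\end{proof}

\begin{corollary}\label{replace}
Let $\Delta$ be an increment over $R$ and let $Z$ be as in Lemma \ref{positive}(1). Then $L(\Delta\,t_{Z_1}\cdots t_{Z_k})$ depends on $Z$ only through the laws of the pairs $(R,Z_1),\dots,(R,Z_k)$.
\end{corollary}

\begin{proof}
Let $\Delta$ be as in either of the first two cases of Lemma \ref{positive}. Let $(Y,Y')$ be conditionally independent, given $R$, of the variables in $\Delta$, and suppose $(R,Y)$ and $(R,Y')$ have the same law. We claim that $t_Y=t_{Y'}$ almost everywhere for $L(\Delta\,\cdot)$.

By comparing both variables with a third, conditionally independent copy, we may assume that $Y,Y'$ are twins. In case (2) the claim is then Proposition \ref{twins}. In case (1), apply case (2) to the measure $L((t_Y-t_{Y'})^2\,\cdot)$. It gives $t_{X_i}=t_{X_i'}$ almost everywhere for $i=1,2$. Hence $L(\Delta\,(t_Y-t_{Y'})^2)=0$, which is the claim.

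Now realize two vectors $Z,Z'$ with the same laws of $(R,Z_l)$ on one space, conditionally independently given $R$, and apply the claim to each coordinate.
\end{proof}

\subsection{Checkerboards}

Fix $m\ge2$. Let $\cB_n$ be the set of strictly positive probability arrays on $\mbar^{\,n}$ with uniform one-dimensional marginals. We identify an array with the distribution on $[0,1]^n$ that spreads each entry uniformly over its cell, so $\cB_n\subset\Cop(n)$.

Write $\R^m=\R u\oplus H$, where $u$ is the uniform probability vector and $H$ consists of the vectors with sum zero. For $S\subseteq\nbar$, let $H_S$ be the tensor product with factor $H$ at the places in $S$ and $\R u$ elsewhere. Then $\cB_n$ is an open convex subset of
\[
u^{\otimes n}+\bigoplus_{|S|\ge2}H_S ,
\]
and the $H_{ij}$-component of $P$ may be identified with $P^{ij}-\Pi$. The reflection $\sigma_l^*$ preserves every $H_S$ and fixes it pointwise if $l\notin S$. We write $\partial_S$ for a derivative in any direction of $H_S$.

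Let $e_i$ denote the standard basis vectors. An \emph{elementary move} is an array
\[
\eta=(e_i-e_{i+1})\otimes(e_j-e_{j+1})=\eta^+-\eta^-,
\]
where $\eta^\pm$ are its positive and negative parts. Such moves are the classical generators of dependence orders \cite{Tchen80,MS12}.

\begin{proposition}\label{checker}
For even $n\ge4$ there is a symmetric function $F$ on $\cB_2^{\,n-1}$ such that
\[
\psi_n(P)=\sum_{i=1}^nF\big((P^{ij})_{j\ne i}\big),\qquad P\in\cB_n.
\]
It changes sign when $\sigma_2^*$ is applied to one argument, and when $\sigma_1^*$ is applied to all arguments.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $\eta$ be an elementary move and $\zeta$ a nonzero, nonnegative array on $\mbar^{\,n-2}$. Suppose that $P$ and $P+\eta\otimes\zeta$ belong to $\cB_n$. We claim that
\begin{equation}\label{diff}
\psi_n(P+\eta\otimes\zeta)-\psi_n(P)
\end{equation}
depends only on $\eta$, on the one-dimensional marginals of $\zeta$, and on the marginals of $P$ for the triples $\{1,2,l\}$.

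Sample $X$ from the mixture $P=(P-\eta^-\otimes\zeta)+\eta^-\otimes\zeta$. If the first component is chosen, let $R\in\mbar^{\,2}$ be the cell of $(X_1,X_2)$ and set $(X_1',X_2')=(X_1,X_2)$. If the second is chosen, put $R=*$ and draw $(X_1',X_2')$ independently from $\eta^+/2$. Then $(X_1',X_2',X_3,\dots,X_n)$ has law $P+\eta\otimes\zeta$. The two pairs define an increment $\Delta$ over $R$, and $(X_3,\dots,X_n)$ is conditionally independent of them given $R$. So \eqref{diff} equals $L(\Delta\,t_{X_3}\cdots t_{X_n})$. The listed data determine the law of $(R,X_1,X_2,X_1',X_2')$ and of each $(R,X_l)$, and Corollary \ref{replace} proves the claim.

\medskip
\textbf{Step 2.} Choose a smooth probability density $\chi$ with compact support in $\cB_n$, invariant under permutations and reflections of the coordinates. For $0<\delta<1$ put
\[
f(P)=\int\psi_n\big((1-\delta)P+\delta Q\big)\chi(Q)\,dQ .
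\]
Then $f$ is smooth on $\cB_n$, symmetric, and odd under each $\sigma_l^*$. It inherits the property in Step 1, and $f\to\psi_n$ as $\delta\to0$. We first prove the proposition for $f$.

The arrays $\eta\otimes\zeta$ span $\bigoplus_{S\supseteq\{1,2\}}H_S$. Adding to $P$ an element of $H_{S'}$ with $S'\supseteq\{3,4\}$ changes no marginal for $\{1,2,l\}$. By Step 1 and symmetry,
\begin{equation}\label{mixed}
\partial_S\partial_{S'}f=0\quad\text{if some pair in $S$ is disjoint from some pair in $S'$.}
\end{equation}
Next, for a second elementary move $\tilde\eta$ and a point mass $e_z$ on $\mbar^{\,n-4}$, the arrays $\tilde\eta^\pm\otimes e_z$ have the same one-dimensional marginals. Using small multiples of them as $\zeta$, we see that $f$ has derivative zero along $\eta\otimes\tilde\eta\otimes e_z$. Hence $\partial_Sf=0$ for $|S|\ge4$.

\medskip
\textbf{Step 3.} We use a parity principle: \emph{a smooth function on $\cB_n$ vanishes if it is odd under $\sigma_l^*$ and is annihilated by all $\partial_S$ with $l\in S$.} Indeed, such a function is constant on the segment from $P$ to $\sigma_l^*P$.

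By \eqref{mixed}, the principle applies with $l=4$ to $\partial_{123}f$ and to $\partial_{12}\partial_{13}\partial_{23}f$, so both are zero. Thus $\partial_Sf=0$ for $|S|\ge3$. Moreover $G=\partial_{12}\partial_{13}f$ is annihilated by every $\partial_S$ except $\partial_{12},\dots,\partial_{1n}$.

Put $y_j=P^{1j}-\Pi$. The map $P\mapsto(y_2,\dots,y_n)$ has convex fibers and maps $\cB_n$ onto $(\cB_2-\Pi)^{n-1}$. It has a smooth right inverse $J$, which makes the other coordinates conditionally independent given the first. So $G$ is a smooth function of $(y_2,\dots,y_n)$ on this product, with values in bilinear forms. It vanishes when $y_l=0$ for some $l\ge4$, since $\sigma_l^*$ then preserves the fiber and reverses $G$. Define
\[
F(y_2,\dots,y_n)=\int_{[0,1]^{n-1}}(\partial_{12}\cdots\partial_{1n}f)(s_2y_2,\dots,s_ny_n)[y_2,\dots,y_n]\,ds .
\]
This function has the required symmetry and sign changes, because $f$ does. Integrating out $s_4,\dots,s_n$ gives
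\[
F=\int_0^1\!\!\int_0^1G(s_2y_2,s_3y_3,y_4,\dots,y_n)[y_2,y_3]\,ds_2\,ds_3 .
\]
Being a derivative of $f$, $G$ is a closed one-form in each of $y_2$ and $y_3$. The homotopy formula of the Poincar\'{e} lemma, used in each of these variables, gives $\partial_{12}\partial_{13}F=G$.

Regard $F$ as a function on $\cB_2^{\,n-1}$ and put $f_0=f-\sum_iF((P^{ij})_{j\ne i})$. Only the star at $1$ involves both of the pairs $12$ and $13$, and no star involves two disjoint pairs. By symmetry, $\partial_S\partial_{S'}f_0=0$ for any two distinct pairs. The parity principle with $l=4$ gives $\partial_{12}f_0=0$. So $f_0$ is constant, and being odd it is zero.

\medskip
\textbf{Step 4.} It remains to show that $F$ converges pointwise as $\delta\to0$. Fix $(y_2,\dots,y_n)$. Since $F$ vanishes when $y_2=0$ or $y_3=0$, its value is the sum of its $N^2$ mixed second differences with steps $y_2/N$ and $y_3/N$, based at the points
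\[
(ay_2/N,\,by_3/N,\,y_4,\dots,y_n),\qquad 0\le a,b<N .
\]
Each of these equals the mixed second difference of $f$, with the same steps in $H_{12}$ and $H_{13}$, based at the image of that point under $J$. By compactness, all the arrays involved lie in $\cB_n$ for some $N$ that does not depend on $\delta$. Thus $F(y_2,\dots,y_n)$ is a fixed finite combination of values of $f$, and it converges.
\end{proof}

\subsection{Positivity of a single star}

Introduce indeterminates $x_C$ for $C\in\cB_2$. Define a linear functional by $\theta(x_{C_1}\cdots x_{C_k})=F(C_1,\dots,C_k)$ for odd $k\ge3$, and let $\theta$ be zero on the other monomials. Since $\sigma_2^*\Pi=\Pi$, it annihilates all multiples of $x_\Pi$.

Raising one bivariate marginal changes two stars. The next lemma shows that each of the two changes is positive by itself.

\begin{lemma}\label{onestar}
Let $A,B,C_1,\dots,C_k\in\cB_2$ with $A\le B$. There are positive measures $\lambda,\lambda'$ on $[-1,1]^k$, of combined mass at most $\psi_2(B)-\psi_2(A)$, such that
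\[
\theta\big((x_B-x_A)q\big)=\int q\,d\lambda,\qquad\theta\big((x_{B^t}-x_{A^t})q\big)=\int q\,d\lambda'
\]
for all polynomials $q$ in $x_{C_1},\dots,x_{C_k}$ with $q(0)=0$.
\end{lemma}

\begin{proof}
The array $B-A$ is a nonnegative combination of elementary moves, the coefficients being the differences of the two copulas at the interior grid points. So we can pass from $A$ to $B$ within $\cB_2$ by arbitrarily small positive multiples of moves. The assertion is additive along such a chain. We may therefore assume that $B=A+\varepsilon\eta$, with $\varepsilon>0$ smaller than every entry of every $C_l$.

Construct $R$, the two pairs, and $\Delta$ as in Step 1 of the last proof, from the mixture $A=(A-\varepsilon\eta^-)+\varepsilon\eta^-$. All values in $\mbar^{\,2}\cup\{*\}$ have positive probability. Let $\Xi$ be the relatively open convex set of strictly positive joint laws of $R$ and a uniform element of $\mbar$, and let $\xi_0\in\Xi$ be the product law. For $\xi\in\Xi$, let $Z_\xi$ be uniform within a cell chosen according to $\xi$. We take these variables conditionally independent of each other and of the two pairs, given $R$, and write $t_\xi$ for $t_{Z_\xi}$. Let $\pi_i\xi\in\cB_2$ be the copula of $(X_i,Z_\xi)$, which is also that of $(X_i',Z_\xi)$.

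The affine maps $\pi_1,\pi_2$ have two properties that we need. First, each $C_l$ lies in the range of both. For $\pi_1$, let the cell of $Z_\xi$ be uniform when $R=*$. When $R=(a,b)$, give it the law proportional to $C_l(a,\cdot)-\varepsilon_au$, where $\varepsilon_a\in\{0,\varepsilon\}$ is the probability that $R=*$ and $X_1$ is in cell $a$. The case of $\pi_2$ is the same.

Second, every $\xi$ can be reached from $\xi_0$ by finitely many steps in $\Xi$, each preserving $\pi_1$ or $\pi_2$. Indeed, the arrays on $\mbar^{\,2}\times\mbar$ that lie in $H_{13}$ are directions in $\Xi$ which leave $\pi_2$ fixed and change $\pi_1$ arbitrarily. So $\xi-\xi_0$ is the sum of a direction preserving $\pi_1$ and one preserving $\pi_2$, and a fine staircase along the segment from $\xi_0$ to $\xi$ stays in $\Xi$.

For a polynomial $q$ in the $t_\xi$ with $q(0)=0$, put
\[
\Lambda_1(q)=\theta\big((x_B-x_A)\,q(x_{\pi_1\xi})\big),\qquad\Lambda_2(q)=\theta\big((x_{B^t}-x_{A^t})\,q(x_{\pi_2\xi})\big).
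\]
Then
\begin{equation}\label{twostars}
L(\Delta q)=\Lambda_1(q)+\Lambda_2(q).
\end{equation}
To check this for a monomial, use Corollary \ref{replace} to replace repeated variables by conditionally independent copies. The two vectors being compared then have strictly positive checkerboard laws, and only their marginal for $\{1,2\}$ differs among the bivariate ones. Proposition \ref{checker} gives \eqref{twostars} in even degree, and all terms vanish in odd degree.

Telescope along a staircase to write $t_\xi=\ell_\xi+\ell_\xi'$. Here $\ell_\xi$ is the sum of the differences of indeterminates across the steps preserving $\pi_2$, and $\ell_\xi'$ is $t_{\xi_0}$ plus the remaining differences. The substitution defining $\Lambda_2$ sends $\ell_\xi$ to $0$. The one defining $\Lambda_1$ sends $\ell_\xi$ to $x_{\pi_1\xi}-x_\Pi$. So \eqref{twostars} yields
\[
\Lambda_1(q)=L\big(\Delta\,q(\ell_\xi)\big).
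\]
On any finite set of indeterminates, $\Lambda_1$ is thus represented by a linear image of the measure $L(\Delta\,\cdot)$. That image is positive and compactly supported. The same holds for $\Lambda_2$.

By \eqref{twostars}, these two measures add up to $L(\Delta\,\cdot)$ away from the origin. After removing atoms at the origin, they therefore live on the cube and have combined mass at most $L(\Delta)=\psi_2(B)-\psi_2(A)$. Choose the finite set to contain preimages of $C_1,\dots,C_k$ under both $\pi_1$ and $\pi_2$, and take the corresponding marginals.
\end{proof}

\subsection{The representation}

\begin{proposition}\label{represent}
A form satisfies \eqref{thin} if and only if it is a star form.
\end{proposition}

\begin{proof}
We have already noted that star forms satisfy \eqref{thin}. Assume \eqref{thin}.

\medskip
\textbf{Step 1.} We pass from checkerboards to all copulas. Let $\check C$ be the checkerboard copula that agrees with $C$ on the grid of mesh $1/m$, and put $C^{[m]}=(1-1/m)\check C+\Pi/m$. Then $C^{[m]}\to C$. The operation commutes with marginals, reflections, and transposition, and it preserves the order of 2-copulas.

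Write $\theta_m$ for the functional attached to the $m$th grid. The numbers $\theta_m\big(x_{C_1^{[m]}}\cdots x_{C_k^{[m]}}\big)$ are at most $3\psi_2(M)$ in absolute value, by Lemma \ref{onestar} for the pairs $\Pi\le M^{[m]}$ and $C_1^{[m]}\le M^{[m]}$. Let $\theta(x_{C_1}\cdots x_{C_k})$ now denote their limit along a fixed free ultrafilter, for arbitrary $C_l\in\Cop(2)$. The sign rules of Proposition \ref{checker} persist, and by continuity of $\psi_n$,
\begin{equation}\label{allC}
\psi_n(C)=\sum_i\theta\Big(\prod_{j\ne i}x_{C^{ij}}\Big),\qquad n=4,6,\dots .
\end{equation}

Regard the $x_C$ as coordinates on the compact space $[-1,1]^{\Cop(2)}$. By Lemma \ref{onestar} and weak compactness, for $A\le B$ there is a positive Radon measure $\lambda_{A,B}$ on this space such that
\[
\theta((x_B-x_A)q)=\int q\,d\lambda_{A,B}\qquad\text{whenever }q(0)=0.
\]
We remove any atom at the origin, which makes the measure unique by the Stone--Weierstrass theorem. Taking the limits of $\lambda$ and $\lambda'$ together, we find that the masses satisfy
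\begin{equation}\label{mass}
\|\lambda_{A,B}\|+\|\lambda_{A^t,B^t}\|\le\psi_2(B)-\psi_2(A).
\end{equation}

\medskip
\textbf{Step 2.} Put $\lambda=\lambda_{\Pi,M}$. The sign rules and uniqueness give three facts: $\lambda_{W,C}+\lambda_{C,M}=2\lambda$; $\int(x_C+x_{\sigma_2^*C})^2d\lambda=0$; and $\lambda$ is invariant under $(x_C)_C\mapsto(x_{\sigma^*C})_C$. Computing $\theta(x_M(x_B-x_A)q)$ in two ways, for an arbitrary polynomial $q$, gives
\begin{equation}\label{density}
(x_B-x_A)\,\lambda=x_M\,\lambda_{A,B}.
\end{equation}
With $(A,B)=(C,M)$, this shows that $x_C=0$ at $\lambda$-almost every point where $x_M=0$.

Let $\mu$ be the restriction of $\lambda$ to $\{x_M\ne0\}$, and set $T=|x_M|$ and $\phi(C)=x_C/x_M$ there. On this set \eqref{density} reads $\lambda_{A,B}=(\phi(B)-\phi(A))\mu$. Hence P1 and P3 hold, and $|\phi(C)|\le1$ almost everywhere. For odd $k\ge3$, since $\lambda_{C_1,M}\le2\lambda$,
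\[
\theta(x_{C_1}\cdots x_{C_k})=\int x_{C_2}\cdots x_{C_k}\,d(\lambda-\lambda_{C_1,M})=\int T^{k-1}\phi(C_1)\cdots\phi(C_k)\,d\mu .
\]
With \eqref{allC}, this is \eqref{star} for $n\ge4$.

\medskip
\textbf{Step 3.} We verify P2. Let $d(A,B)=\int|\phi(A)-\phi(B)|\,d\mu$, and let $\omega$ be the modulus of continuity of $\psi_2$. By \eqref{mass}, $d(A,B)\le\omega(\|A-B\|_\infty)$ whenever $A$ and $B$ are comparable.

Among the copulas that agree with a given $A$ on a finite grid there is a pointwise greatest one \cite{Carley02}. For the grid of mesh $1/m$, it is comparable with, and within $2/m$ of, both $A$ and $\check A$. So $d(A,\check A)\le2\omega(2/m)$. Now let $0<\delta<1$ and $\|A-B\|_\infty\le\delta/m$. Since $M-W\ge1/m$ at interior grid points,
\[
\check A\ \ge\ (1-\delta)\check A+\delta\check W\ \le\ (1-\delta)\check B+\delta\check M\ \ge\ \check B .
\]
Therefore $d(A,B)\le4\omega(2/m)+3\omega(2\delta)$, which proves P2.

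\medskip
\textbf{Step 4.} It remains to arrange \eqref{star} for $n=2$. The function
\[
\gamma(C)=\psi_2(C)-\int\big(\phi(C)+\phi(C^t)\big)\,d\mu
\]
is continuous and symmetric. It is odd under $\sigma_1^*$ and $\sigma_2^*$ by P1 and P3, and nondecreasing by \eqref{mass}. Thus $|\gamma|\le\gamma(M)$. If $\gamma(M)=0$ we are finished. Otherwise adjoin a point of mass $\gamma(M)/2$ at which $T=0$ and $\phi=\gamma/\gamma(M)$. This supplies the missing term for $n=2$ and changes nothing for $n\ge4$.
\end{proof}

\section{Consequences for measures of concordance}

\subsection{A decomposition}

We now return to arbitrary forms.

\begin{theorem}\label{decomp}
Every form, and in particular the form of every measure of concordance, can be written in exactly one way as $\psi=\psc+\pst$ with $\psc$ a score form and $\pst$ a star form.
\end{theorem}

\begin{proof}
\textbf{Step 1: existence.} Let $Y_1,Y_2,\dots$ be independent of each other and of $X$. Put $q_N=\prod_{k\le N}(1-t_{Y_k}^2)$ and
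\[
\psi^{(N)}(X_1,\dots,X_n)=L(t_{X_1}\cdots t_{X_n}\,q_N),\qquad n\ge1 .
\]
Since $0\le q_N\le1$ on the cube, Lemma \ref{positive}(4) shows that both $\psi^{(N)}$ and $\psi-\psi^{(N)}$ are forms.

We have $1-q_N=\sum_{k\le N}t_{Y_k}^2q_{k-1}$. By Lemma \ref{positive}(3), $L((1-q_N)\,\cdot)$ is a measure $\nu_X^N$ in $X$, and it increases with $N$. The numbers $c_N=L(t_{X_i}^2q_N)$ do not depend on $X_i$, and they are nonnegative by the same lemma. As $\int t_i^2\,d\nu_X^N=c_0-c_N$, they decrease to a limit $c_\infty$.

Let $\nu_X$ be the increasing limit of the $\nu_X^N$, restricted to the complement of the origin. Then $\int|t|^2d\nu_X\le nc_0$. A monomial $p$ of degree at least two satisfies $|p|\le(t_i^2+t_j^2)/2$ on the cube for some $i,j$, so
\[
\Big|\int p\,d\nu_X-\int p\,d\nu_X^N\Big|\le c_N-c_\infty .
\]
Thus $\psi-\psi^{(N)}$ converges uniformly to a score form, and $\psi^{(N)}$ converges uniformly to a form $\psi^{(\infty)}$. For independent variables $X,Y$,
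\[
\psi^{(N)}(X,X,Y,Y)=c_N-c_{N+1}\to0 .
\]
By Proposition \ref{represent}, $\psi^{(\infty)}$ is a star form.

\medskip
\textbf{Step 2: a form of both kinds is zero.} Fix $0<a<1$ and a continuous variable $X_0$. Let each of $X_1,X_2,\dots$, independently, equal $X_0$ with probability $a$ and be a fresh copy otherwise. Then $(X_0,X_j)$ has copula $M_a$, and $(X_i,X_j)$ has copula $M_{a^2}$ for distinct $i,j\ge1$. Put $G_j=(t_{X_{2j-1}}-t_{X_{2j}})^2$. From \eqref{star},
\[
L(G_1G_2)=0,\qquad L(t_{X_0}^2G_1)=4\int T^2\phi(M_a)^2\big(1-\phi(M_{a^2})\big)\,d\mu .
\]
If the form is also a score form, the $G_j$ are exchangeable under the finite measures $t_{X_0}^2\nu$, and $\int t_{X_0}^2G_1G_2\,d\nu\le L(G_1G_2)=0$. By \eqref{exch}, $L(t_{X_0}^2G_1)=0$.

So, almost everywhere on $\{T>0\}$, $\phi(M_a)\ne0$ implies $\phi(M_{a^2})=1$. By iteration it implies $\phi(M_{a^{2^j}})=1$ for all $j\ge1$. These functions tend to $\phi(\Pi)=0$ in $L^1$, so $\phi(M_a)=0$ almost everywhere on $\{T>0\}$. Letting $a\to1$ gives $\mu(T>0)=0$. Then $\int t_i^4\,d\nu_X=\psi_4(M)=0$ for all $X$ and $i$, and the form is zero.

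\medskip
\textbf{Step 3: uniqueness.} The operation $\psi\mapsto\psi^{(\infty)}$ is additive. It fixes star forms, because a star on a tuple containing both some $X_i$ and some $Y_k$ has a factor $\phi(\Pi)$. If $\psi$ is a score form, then $\psi^{(N)}$ is represented by the marginal of $q_N\,\nu_{(X,Y_1,\dots,Y_N)}$ away from the origin. These measures decrease with $N$, so $\psi^{(\infty)}$ is a score form as well as a star form, and it is zero by Step 2. Hence any decomposition has $\pst=\psi^{(\infty)}$.
\end{proof}

\begin{note}
The score part can be detected from a single value of $\kappa_4$. We have $b_3=K_3(M)=3$ and $b_4=6/r_3$, so for independent $X,Y$,
\[
\kappa(X,X,Y,Y)=\frac{r_3}{6}\big(2+\psi(X,X,Y,Y)\big)\ge\frac{r_3}{3}
\]
by Lemma \ref{positive}(3). By Proposition \ref{represent}, equality holds exactly when $\psc=0$. This one equation in dimension four forces every $\kappa_n$ to be a function of the bivariate marginals.
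\end{note}

\subsection{The range}

\begin{theorem}\label{range}
Let $\kappa$ satisfy A1--A7 in all dimensions. Then for every $n\ge2$ and every $n$-copula $C$,
\[
-1\le\kappa_n(C)\le1 .
\]
Moreover, $\kappa_n(C)=-1$ if and only if $\kappa_2(C^{ij})=-1$ for all $i\ne j$. If this happens for some $n\ge3$, then the form of $\kappa$ is a star form.
\end{theorem}

\begin{proof}
Let $k\ge2$ be even and let $X$ have length $k$. By the inequality of arithmetic and geometric means,
\[
|\psc(X)|\le\int|t_1\cdots t_k|\,d\nu_X\le\frac1k\sum_{i=1}^k\int t_i^k\,d\nu_X=\psc_k(M).
\]
Since $|\phi|\le1$, we also have $|\pst(X)|\le k\int T^{k-2}d\mu=\pst_k(M)$. Theorem \ref{decomp} therefore gives
\begin{equation}\label{termwise}
|\psi_k|\le\psi_k(M)\qquad\text{for all }k .
\end{equation}
Summing over subsets of $\nbar$, we get $|K_n(C)|\le K_n(M)=b_n$, which is the bound.

If $\kappa_n(C)=-1$, every term of $K_n(C)$ attains its lower bound in \eqref{termwise}. In particular $\kappa_2(C^{ij})=-1$ for all pairs.

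Conversely, suppose that $n\ge3$ and that all pairs have concordance $-1$. Then $\psc_2(C^{ij})=-\psc_2(M)$ and $\pst_2(C^{ij})=-\pst_2(M)$. For $X$ with copula $C$, the first equation gives
\[
0\le\int(t_1+t_2+t_3)^2\,d\nu_X=-3\psc_2(M),
\]
so $\psc=0$. The second gives $\phi(C^{ij})=-1$ almost everywhere for all $i\ne j$. By \eqref{star}, $\psi(X_S)=-\psi_{|S|}(M)$ for every nonempty $S$ of even size, and so $\kappa_n(C)=-1$.
\end{proof}

The bound cannot be improved in any dimension, even for exchangeable vectors.

\begin{example}\label{sharp}
Let $(X,Y)$ have copula $C$ and uniform marginals on $[-1,1]$, and put $\gamma(C)=\mathbb{E}(XY^3+X^3Y)$. This function is continuous, symmetric, and odd in each variable. It is nondecreasing by Hoeffding's covariance formula, and $\gamma(M)=2/5$. Hence
\[
\kappa_2=\max\big(-1,\min(1,\tfrac{525}{2}\gamma)\big)
\]
is a bivariate measure of concordance.

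Given a fair sign $\epsilon$, let $X_1,X_2,\dots$ be independent with density $\frac12(1+\epsilon(2x-3x^3))$ on $[-1,1]$. Each $X_i$ is uniform, and its first and third conditional moments are $\epsilon/15$ and $-\epsilon/35$. So every pair has $\gamma=-2/525$ and $\kappa_2=-1$. By Theorem \ref{range}, every extension of $\kappa_2$ has $\kappa(X_1,\dots,X_n)=-1$ for all $n\ge2$.
\end{example}

\subsection{Finitely many dimensions}

Our proof of the bound for $\kappa_4$ uses vectors of unbounded length. This cannot be avoided.

\begin{theorem}\label{finite}
For every $N\ge4$ there are maps $\kappa_2,\dots,\kappa_N$ and numbers $r_2,\dots,r_{N-1}$ that satisfy A1--A6 for $n\le N$ and A7 for $n<N$, and for which each of $\kappa_4,\dots,\kappa_N$ takes a value below $-1$. They can be chosen so that $\kappa_N$ takes the value $-3$.
\end{theorem}

\begin{proof}
Take $\kappa_2$ from Example \ref{sharp}. For a pair $e=\{i,j\}$ write $k_e=\kappa_2(C^{ij})$, and for $2\le n\le N$ put
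\[
K_n(C)=\sum_ek_e-\binom{N-2}{2}^{-1}\sum_{\{e,e'\}}k_ek_{e'},
\]
where the second sum is over unordered pairs of disjoint pairs in $\nbar$. Let $a_n=\binom{n-2}{2}\big/\binom{N-2}{2}\le1$. As a polynomial in the variables $k_e\in[-1,1]$, $K_n$ has all partial derivatives at least $1-a_n\ge0$. Also
\[
K_n(M)=\binom n2\Big(1-\frac{a_n}{2}\Big)>0 .
\]
Averaging over the sign of $X_i$ deletes exactly the terms that involve $i$. Hence $\kappa_n=K_n/K_n(M)$ and $r_n=2K_n(M)/K_{n+1}(M)$ satisfy the axioms in the stated range.

For the variables of Example \ref{sharp}, every $k_e$ equals $-1$, so
\[
\kappa(X_1,\dots,X_n)=-\frac{2+a_n}{2-a_n}.
\]
This is less than $-1$ for $n\ge4$ and equals $-3$ for $n=N$.
\end{proof}

By Theorem \ref{range}, these systems cannot be continued to all dimensions. So the extension theorem of \cite{Taylor08} has no analogue that starts from a dimension $N\ge4$.

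\subsection{The extensions of a bivariate measure}

The bivariate measures of concordance form a closed subset of the continuous functions on $\Cop(2)$. They are thus a complete metric space under the uniform norm.

\begin{theorem}\label{extend}
Let $\kappa_2$ be a bivariate measure of concordance with
\begin{equation}\label{flat}
\liminf_{a\uparrow1}\frac{1-\kappa_2(M_a)}{1-a}=0 .
\end{equation}
Then the measures of concordance extending $\kappa_2$ to all dimensions are exactly those given by star forms with $\int(\phi(C)+\phi(C^t))\,d\mu=\kappa_2(C)$ for all $C$. In particular, each of them depends only on the bivariate marginals. The measures satisfying \eqref{flat} form a dense $G_\delta$ set, which contains $\sin(\pi\tau/2)$ for Kendall's $\tau$.
\end{theorem}

\begin{proof}
The star forms described give extensions by Proposition \ref{forms}. Suppose some extension has $\psc\ne0$. Then $\psc_2(M)>0$, and
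\[
k(a)=\psc_2(M_a)/\psc_2(M)
\]
is continuous and nondecreasing, with $k(0)=0$. Take $X_0,X_1,\dots$ as in Step 2 of the proof of Theorem \ref{decomp}. Apply the Cauchy--Schwarz inequality in $L^2(\nu)$ to $t_{X_0}$ and $(t_{X_1}+\dots+t_{X_N})/N$, and let $N\to\infty$. This gives $k(a)^2\le k(a^2)$.

Choose $a_0\in(0,1)$ with $k(a_0)\le1/2$. For $a_0<a<1$, let $j$ be the least integer with $a^{2^j}\le a_0$. Then $k(a)^{2^j}\le1/2$ and $2^j\le2\log a_0/\log a$. Hence $k(a)\le a^c$ with $c=\log2/(2\log(1/a_0))>0$. Since $\pst_2$ is nondecreasing,
\[
1-\kappa_2(M_a)\ge\psc_2(M)\,(1-a^c),
\]
which contradicts \eqref{flat}.

Condition \eqref{flat} says that for each integer $l\ge1$ there is an $a\in(1-1/l,1)$ with $1-\kappa_2(M_a)<(1-a)/l$. It therefore defines a $G_\delta$ set. For any $\kappa_2$ and $\varepsilon>0$, the truncation of $(1+\varepsilon)\kappa_2$ to $[-1,1]$ satisfies \eqref{flat} and is within $\varepsilon$ of $\kappa_2$, so the set is dense. Finally, $\tau(M_a)=a(a+2)/3$, so $1-\sin(\pi\tau(M_a)/2)=O((1-a)^2)$.
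\end{proof}

\begin{note}
The measures $\tau$ and $\sin(\pi\tau/2)$ rank all 2-copulas in the same way. Yet the usual extension of $\tau$ is nonzero at some 4-copulas whose proper marginals are all $\Pi$ \cite{Taylor16}, while every extension of $\sin(\pi\tau/2)$ vanishes at all such copulas.
\end{note}

\subsection{Questions}

Three problems are left open by these results.
\begin{enumerate}
\item Is there an explicit description of all score forms, comparable to \eqref{star}? It would amount to a de Finetti theorem for the consistent families $\{\nu_X\}$.

\item How far below $-1$ can $\kappa_4$ go when the axioms hold up to dimension $N$? The proof of Theorem \ref{finite} reaches a distance of order $N^{-2}$. We do not know whether this is the right order.

\item Which bivariate measures have an extension with a nonzero score part? Theorem \ref{extend} gives only a necessary condition.
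\end{enumerate}

\end{document}
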